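\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Critical grid sizes for the empirical deepest point \\ of stochastically continuous processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The coordinatewise median of $n$ random functions is a deepest point for the modified band depth and for related depths. It is known to be uniformly consistent over $d_n$ grid points if $\log d_n=o(n)$ and the marginal densities are bounded below near their medians. In this paper, we determine how far this growth condition can be relaxed for processes on $[0,1]^q$ whose increments, truncated at one, have a given concave modulus of continuity in $L_p$, $p>q$. The answer involves the number $\kappa(d)$ of times that Kolmogorov's chaining bound must be iterated to bring $d$ below a constant. If the marginal medians are uniformly identifiable, the condition $\kappa(d_n)=o(n)$ is sufficient on arbitrary nonrandom grids. For every modulus with unbounded $\kappa$, we construct a stationary process for which it is necessary on regular grids, and we find the exact limit of the maximum of its empirical median when $\kappa(d_n)/n$ converges. For H\"older moduli, the condition is $\log\log d_n=o(n)$ below the exponent $q/p$, and $\log^*d_n=o(n)$ at that exponent. These two thresholds are attained by symmetric linear fractional stable motions with unbounded paths and by symmetric log-fractional stable motions, respectively.
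\end{abstract}

\section{Introduction}
\label{s1}
One way of locating the center of a sample of curves is to maximize a depth function. Chakraborty and Chaudhuri \cite{CC14} showed that, for continuous marginal distributions, the coordinatewise median maximizes the modified band depth \cite{LPR09}, the modified half-region depth \cite{LPR11} and the usual integrated depths \cite{FM01}. Using the arguments of Kosorok and Ma \cite{KM07}, they also obtained its uniform strong consistency over $d_n$ grid points, provided that $\log d_n=o(n)$ and the marginal densities are bounded below near the medians. That result makes no use of the dependence between neighbouring coordinates, and it is remarked in \cite{KM07} that the underlying maximal inequality is sharp for independent coordinates. Models for functional data, however, are usually continuous in probability. In Section \ref{s2}, we associate with each modulus of continuity in probability a function $\kappa(d)$, which will take the place of $\log d$.

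For sufficiently regular processes, the size of the grid is irrelevant. Swanson \cite{Swan07} proved a functional central limit theorem for the median of independent Brownian motions, and Kuelbs and Zinn \cite{KZ11,KZ13} extended it to other processes, including fractional Brownian motions and symmetric stable L\'evy motions. The work closest to ours is that of Blanchard, Cohen and Kontorovich \cite{BCK24} on $\{0,1\}$-valued processes with a countable index set. They proved a uniform law of large numbers when the covering numbers for the metric $P(X_s\neq X_t)$ are integrable, and they showed that no weaker condition on these numbers suffices (Theorem 4 and Proposition 3 in that paper). These results concern the whole index set. They do not tell us how many coordinates can be handled when convergence over the whole index set fails. In Section \ref{s3}, we show that the fine-scale oscillations on a set of $d$ points affect the median no more than the replacement of $(1+o(1))\kappa(d)+o(n)$ observations would. For uniformly identifiable medians, this gives consistency when $\kappa(d_n)=o(n)$. Thus, under any H\"older modulus, $\log\log d_n=o(n)$ is enough. At the critical exponent in Kolmogorov's continuity criterion, $d_n$ can be a tower of exponentials of height $o(n)$.

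The sharpness of criteria of Kolmogorov's type for the continuity of a single path is classical (see, e.g., \cite{HK77}). To displace a median, one needs more, namely, a positive fraction of the $n$ paths must be exceptional at one common grid point. In Section \ref{s41}, we construct, for each modulus with unbounded $\kappa$, a single stationary process that attains the bound of Section \ref{s3} on regular grids, including its constant. If $\kappa(d_n)/n\to\lambda$, the maximum of its empirical median converges to the $(1/2+\lambda)$-quantile of the marginal distribution for $\lambda<1/2$, and to infinity for $\lambda\geq1/2$. In Section \ref{s42}, we prove the same limit law for two standard symmetric heavy-tailed models, the linear fractional stable motions with unbounded paths \cite{Maej83} and the log-fractional stable motions \cite{KMV88}. To our knowledge, neither these thresholds nor the limit law have been obtained before.

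\section{The critical size of the grid}
\label{s2}
Let $I=[0,1]^q$, and let $|\cdot|$ be the maximum norm on $\mathbb R^q$. Let $X_1,X_2,\ldots$ be independent copies of a real-valued process $X=\{X(t)\}_{t\in I}$. We write $F_t$ for the distribution function of $X(t)$, $Q_t(u)=\inf\{x:F_t(x)\geq u\}$ for $0<u<1$, and $m_t=Q_t(1/2)$. We put $Q_t(u)=\infty$ for $u\geq1$. The empirical distribution function and the median of $X_1(t),\ldots,X_n(t)$ are denoted by $\widehat F_t$ and $\widehat m_t$. All grids are nonrandom. Our starting point is Fact 4.2.1 in \cite{CC14}.

\begin{fact}\label{known}
Let $T_n\subset I$ have $d_n$ points. Suppose that, for some $c_0,\eta_0>0$ and all grid points $t$, the variable $X(t)$ has a density exceeding $c_0$ on $(m_t-\eta_0,m_t+\eta_0)$. If $\log d_n=o(n)$, then $\max_{t\in T_n}|\widehat m_t-m_t|\to0$ almost surely.
\end{fact}

We call the medians \emph{uniformly identifiable} if
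\begin{equation}\label{ident}
\sup_{t\in I}F_t(m_t-\eta)<\tfrac12<\inf_{t\in I}F_t(m_t+\eta)\qquad\text{for every }\eta>0.
\end{equation}
This holds if the density condition of Fact \ref{known} holds throughout $I$.

Fix $p>q$. By a \emph{modulus} we mean a continuous, concave and nondecreasing function $\omega$ on $[0,\infty)$, which vanishes exactly at $0$ and is constant on $[1,\infty)$. We shall consider processes satisfying
\begin{equation}\label{mod}
\big\|\,|X(s)-X(t)|\wedge1\,\big\|_p\leq\omega(|s-t|)\qquad\text{for all }s,t\in I,
\end{equation}
where $\|\cdot\|_p$ is the $L_p$ norm. No moments of $X$ are required. Every process that is continuous in probability satisfies (\ref{mod}) for some modulus. Indeed, the supremum of the left side over $|s-t|\leq h$ tends to $0$ with $h$ by compactness, and we can add $h\wedge1$ to its least concave majorant.

Put $a=q/p\in(0,1)$, and define, for $D>0$,
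\begin{equation}\label{Phi}
\Phi(D)=\Big(a\int_{D^{-1/q}}^\infty\frac{\omega(h)}{h^{1+a}}\,dh\Big)^p
=D\,\Big(a\int_1^\infty\frac{\omega(vD^{-1/q})}{v^{1+a}}\,dv\Big)^p .
\end{equation}
Up to a constant, this is the chaining bound for the $p$th moment of a maximum over $D$ points (see Lemma \ref{chain}). The function $\Phi$ is continuous and strictly increasing, while $\Phi(D)/D$ is nonincreasing, tends to $0$, and is at least $\omega(D^{-1/q})^p$. Fix $D_0\geq1$ with $\Phi(D_0)\leq D_0/2$, and let
\begin{equation}\label{kappa}
\kappa(d)=\min\{j\geq0:\Phi^{\circ j}(d)\leq D_0\},
\end{equation}
where $\Phi^{\circ j}$ is the $j$th iterate of $\Phi$. A different choice of $D_0$ changes $\kappa$ by a bounded amount. The function $\kappa$ is nondecreasing, and it is bounded if and only if $\Phi$ is bounded.

It is convenient to work with
\[
\varphi(y)=\log\Phi(e^y),\qquad g(y)=y-\varphi(y).
\]
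By the above remarks, $g$ is continuous, nondecreasing and tends to infinity, $\varphi$ is strictly increasing and $1$-Lipschitz, and
\begin{equation}\label{omegag}
\omega(e^{-y/q})^p\leq e^{-g(y)} .
\end{equation}
Since $g(y)\to\infty$, we always have $\kappa(d)=o(\log d)$.

The following table gives the main examples. Here $\log^*d$ is the number of times that the logarithm must be applied to $d$ to obtain a number at most $1$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
order of $\omega(h)$ as $h\to0$ & order of $\Phi(D)$ & $\kappa(d)$, up to a factor $1+o(1)$\\
\hline
$(\log(1/h))^{-\beta}$, \ $\beta>0$ & $D/(\log D)^{\beta p}$ & $\log d\,/\,(\beta p\log\log d)$\\
$h^H$, \ $0<H<q/p$ & $D^{1-pH/q}$ & $\log\log d\,/\log\{q/(q-pH)\}$\\
$h^{q/p}$ & $(\log D)^p$ & $\log^*d$\\
$h^H$, \ $q/p<H\leq1$ & $1$ & bounded\\
\hline
\end{tabular}
\end{center}
In the first row, $g(y)=\beta p\log y+O(1)$, and in the second, $\varphi(y)=(1-pH/q)y+O(1)$. In the third row, $\Phi(x)\geq\log x$ and $\Phi(x^{p+1})\leq(\log x)^{p+1}$ for large $x$. The last column follows by iterating these relations.

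Both the upper and the lower bound will lose a small factor at each step of the iteration. The next lemma shows that these losses do not change the number of steps to first order, however irregular $\omega$ may be. Suppose that $\Phi$ is unbounded, so that $\varphi$ is a bijection of $\mathbb R$. Put $c_*=4p+4$, and fix $\sigma\in\{-1,1\}$ and $z_0\geq0$. For $j\geq0$, define recursively
\begin{equation}\label{ladder}
k_j=\lceil g(z_j)\rceil,\qquad b_j=\#\{k_0,\ldots,k_j\},\qquad \varphi(z_{j+1})=z_j+\sigma c_*\log(b_j+1).
\end{equation}
Thus $b_j$ counts the \emph{distinct} values among $k_0,\ldots,k_j$, and
\begin{equation}\label{step}
z_j-z_{j-1}=g(z_j)+\sigma c_*\log(b_{j-1}+1).
\end{equation}
For any sequence $z_j$ increasing to infinity, we write $N(d)=\min\{j:z_j\geq\log d\}$.

\begin{lemma}\label{lad}
Let $\Phi$ be unbounded, and let $z_0$ be large enough. Then, for either choice of $\sigma$, the sequence $z_j$ increases strictly to infinity, $b_j\to\infty$, and $N(d)/\kappa(d)\to1$ as $d\to\infty$.
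\end{lemma}

In particular, $k_j$ is nondecreasing, and the indices $j$ with $b_j=b$ form a finite nonempty interval on which $k_j$ is constant. We denote this constant by $k(b)$. Note that $k(b+1)\geq k(b)+1$.

\begin{proof}[Proof of Lemma \ref{lad}]
Choose $z_0$ so that $g(z_0)+b-2\geq c_*\log(b+1)+1$ for all $b\geq1$. If $z_0<\cdots<z_j$, then $k_j\geq k_0+b_j-1$, and hence
\[
g(z_j)\geq g(z_0)+b_j-2\geq\max\{b_j,\ c_*\log(b_j+1)+1\}.
\]
This gives $\varphi(z_{j+1})\geq\varphi(z_j)+1$, so that $z_{j+1}\geq z_j+1$. The first two assertions follow.

Fix an integer $r\geq2$. Since $\varphi$ is $1$-Lipschitz and $b_{j+i}\leq b_j+i$,
\[
|\varphi^{\circ r}(z_{j+r})-z_j|\leq rc_*\log(b_j+r)=o(g(z_j))\qquad\text{as }j\to\infty.
\]
By (\ref{step}), both $z_j-z_{j-1}$ and $z_{j+1}-z_j$ are at least $(1-o(1))g(z_j)$. So $z_{j-1}\leq\varphi^{\circ r}(z_{j+r})\leq z_{j+1}$ for large $j$. With $K_j=\kappa(e^{z_j})$, we get
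\[
K_{j-1}+r\leq K_{j+r}\leq K_{j+1}+r
\]
for large $j$. Hence all limit points of $K_j/j$ lie in $[r/(r+1),r/(r-1)]$, and letting $r\to\infty$ shows that $K_j/j\to1$. Finally, $K_{N(d)-1}\leq\kappa(d)\leq K_{N(d)}$.
\end{proof}

\section{Asymptotic consistency of the empirical deepest point}
\label{s3}
We shall now replace $\log d_n$ by $\kappa(d_n)$ in Fact \ref{known}. The grid points can be placed arbitrarily.

\begin{theorem}\label{upper}
Let $X$ satisfy (\ref{mod}), and let $T_n\subset I$ have at most $d_n$ points. Suppose that $\lambda=\limsup_n\kappa(d_n)/n<1/2$, and let $0<\eta<1/2-\lambda$. Then, almost surely, for all large $n$ and all $t\in T_n$,
\[
Q_t(\tfrac12-\lambda-\eta)-\eta\ \leq\ \widehat m_t\ \leq\ Q_t(\tfrac12+\lambda+\eta)+\eta .
\]
In particular, if (\ref{ident}) holds and $\kappa(d_n)=o(n)$, then $\max_{t\in T_n}|\widehat m_t-m_t|\to0$ almost surely.
\end{theorem}

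The quantiles of orders $1/2\pm\lambda$ are the familiar bounds for a univariate median when a fraction $\lambda$ of the observations is replaced. The next proposition explains their appearance. For $\ell\geq0$, partition $I$ into $2^{q\ell}$ dyadic cubes of side $2^{-\ell}$, which are half-open except on the upper faces of $I$. Let $[t]_\ell$ be the lower corner of the cube containing $t$.

\begin{proposition}\label{few}
Let $X$ satisfy (\ref{mod}), and let $0<\epsilon<1$. There are arbitrarily large $\ell$ with the following property. For some $n_0$, all $n\geq n_0$, all $d\geq1$ and all $T\subset I$ with at most $d$ points,
\[
\max_{t\in T}\#\big\{i\leq n:|X_i(t)-X_i([t]_\ell)|>\epsilon\big\}\leq(1+\epsilon)\kappa(d)+\epsilon n
\]
with probability at least $1-\exp(-\epsilon^2n/2)$.
\end{proposition}

The idea of the proof is to apply chaining to a product of increments of different sample functions. We need the following form of the classical chaining inequality (see, e.g., Chapter 11 of \cite{LT91}). Below, $C$ denotes constants depending only on $p$ and $q$.

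\begin{lemma}\label{chain}
Let $W$ be a process on $I$ such that $W([s]_\ell)=0$ for all $s$, and $\|W(s)-W(s')\|_p\leq L\omega(|s-s'|)$ whenever $[s]_\ell=[s']_\ell$. If a nonempty set $U\subset I$ has at most $D$ points, then
\[
\Big\|\max_{s\in U}|W(s)|\Big\|_p\leq L\min\Big\{C\Phi(D)^{1/p},\ \sum_{l>\ell}2^{al}\omega(2^{-l})\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{chain}]
There are at most $2^{ql}$ pairs $([s]_l,[s]_{l-1})$, and the two points of a pair are within distance $2^{-l}$. Hence, for any $l_1\geq\ell$, the left side is at most
\[
L\sum_{\ell<l\leq l_1}2^{al}\omega(2^{-l})+LD^{1/p}\omega(2^{-l_1}).
\]
Letting $l_1\to\infty$ gives the second bound. For the first, take $l_1=\max\{\ell,\lfloor q^{-1}\log_2D\rfloor\}$. The sum is at most $C\Phi(D)^{1/p}$ by comparison with the first integral in (\ref{Phi}). By concavity, $D^{1/p}\omega(2^{-l_1})\leq2D^{1/p}\omega(D^{-1/q})\leq2\Phi(D)^{1/p}$.
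\end{proof}

\begin{proof}[Proof of Proposition \ref{few}]
Suppose first that $\Phi$ is bounded, so that $\sum_l2^{al}\omega(2^{-l})<\infty$. Apply Lemma \ref{chain} to $W(s)=|X(s)-X([s]_\ell)|\wedge1$. For large $\ell$, it gives $P(\max_TW>\epsilon)\leq\epsilon/2$ for every finite $T$, and Hoeffding's inequality proves the assertion. From now on, let $\Phi$ be unbounded, and use (\ref{ladder}) with $\sigma=-1$.

\emph{Step 1: the scales.} Put $w_b=k(b)-c_*\log b$. This sequence is eventually nondecreasing and tends to infinity. Take any $B_0\geq2$ so large that $w_b$ is nondecreasing for $b\geq B_0$, and
\[
\sum_{b\geq B_0}b^{-2}\leq\epsilon,\qquad \epsilon w_{B_0}\geq4 .
\]
Let $j_b$ be the first index $j$ with $b_j=b$. Put $J=\max\{N(d),j_{B_0}+1\}$ and $B_1=b_{J-1}$, and redefine $j_{B_1+1}$ to be $J$. Write $y_b=z_{j_b}$ for $B_0\leq b\leq B_1+1$. For $B_0\leq b\leq B_1$, put
\[
r_b=j_{b+1}-j_b\geq1,\qquad \ell_b=\lfloor y_b/(q\log2)\rfloor,\qquad \pi_bt=[t]_{\ell_b},
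\]
and let $\pi_{B_1+1}t=t$. We shall prove the assertion for $\ell=\ell_{B_0}$, which does not depend on $n$, $d$ or $T$.

For every $b$ from $B_0$ to $B_1+1$, the set $\pi_bT$ has at most $e^{y_b}$ points. By (\ref{omegag}) and concavity,
\begin{equation}\label{cost}
\omega(2^{-\ell_b})^p\leq2^pe^{1-k(b)}\leq b^{-2p-2}e^{-w_b}\qquad(B_0\leq b\leq B_1).
\end{equation}
Further, (\ref{step}) gives $z_j-z_{j-1}\leq w_{b_j}$, and (\ref{ladder}) gives $\varphi(z_j)\leq z_{j-1}$. Therefore
\begin{equation}\label{budget}
\varphi(y_{B+1})\leq y_{B_0}+\sum_{b=B_0}^Br_bw_b\qquad(B_0\leq B\leq B_1).
\end{equation}

\emph{Step 2: the probability of a pattern.} Let $\Delta_{i,b}(t)=|X_i(\pi_{b+1}t)-X_i(\pi_bt)|\wedge1$. A \emph{pattern} is a nonempty set $S\subset\{1,\ldots,n\}$ with labels $\beta_i\in\{B_0,\ldots,B_1\}$, $i\in S$. We say that it \emph{occurs} if there is $t\in T$ such that $\Delta_{i,\beta_i}(t)>\beta_i^{-2}$ for all $i\in S$.

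Fix a pattern. Let $n_b$ be the number of its labels equal to $b$, let $B$ be the largest label, and choose $i_0$ with $\beta_{i_0}=B$. Define
\[
W(s)=\prod_{i:\beta_i<B}\Delta_{i,\beta_i}(s)\ \prod_{i:\beta_i=B}\big(|X_i(s)-X_i(\pi_Bs)|\wedge1\big).
\]
Then $W(\pi_Bs)=0$ and $W(\pi_{B+1}t)=\prod_{i\in S}\Delta_{i,\beta_i}(t)$. The factors of $W$ are independent, and the $i$th has $L_p$ norm at most $\omega(2^{-\ell_{\beta_i}})$. If $\pi_Bs=\pi_Bs'$, the first product has the same value at $s$ and $s'$, and each factor of the second changes by at most $|X_i(s)-X_i(s')|\wedge1$. Changing these factors one at a time, we see that Lemma \ref{chain} applies at level $\ell_B$ with
\[
L=n\prod_{i\in S\setminus\{i_0\}}\omega(2^{-\ell_{\beta_i}}),\qquad U=\pi_{B+1}T,\qquad D=e^{y_{B+1}}.
\]
By Markov's inequality, (\ref{cost}) and (\ref{budget}), the pattern occurs with probability at most
\begin{equation}\label{pattern}
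CL^p\Phi(D)\prod_{i\in S}\beta_i^{2p}\ \leq\ Cn^pB^{2p+2}\exp\Big\{y_{B_0}+w_B-\sum_{b=B_0}^B(n_b-r_b)w_b\Big\}\prod_{i\in S}\beta_i^{-2}.
\end{equation}

\emph{Step 3: selection of an unlikely pattern.} Let $n'=\lceil\epsilon n/2\rceil$. Suppose that, at some $t\in T$, at least $J+n'$ indices $i$ satisfy $|X_i(t)-X_i(\pi_{B_0}t)|>\epsilon$. Each of them has a label $\beta_i$ with $\Delta_{i,\beta_i}(t)>\beta_i^{-2}$. Let $n_b$ count these labels. Since $\sum_br_b\leq J$, there is a smallest $B$ with
\[
\sum_{b=B_0}^B(n_b-r_b)\geq n'.
\]
Discard the indices whose labels exceed $B$, and put $R_b=\sum_{b'=b}^B(n_{b'}-r_{b'})$. We have $R_{B_0}\geq n'$. By the minimality of $B$, the integers $R_b$, $B_0\leq b\leq B$, are all at least $1$. In particular, $B$ is the largest remaining label. Also $B\leq B_0+n$, because each $r_b\geq1$. Summation by parts yields
\[
\sum_{b=B_0}^B(n_b-r_b)w_b=R_{B_0}w_{B_0}+\sum_{b=B_0+1}^BR_b(w_b-w_{b-1})\geq(n'-1)w_{B_0}+w_B .
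\]
So some pattern occurs for which $B\leq B_0+n$ and the exponent in (\ref{pattern}) is at most $y_{B_0}+w_{B_0}-2n$.

The sum of $\prod_{i\in S}\beta_i^{-2}$ over all patterns is at most $(1+\epsilon)^n\leq2^n$. Hence the event considered in this step has probability at most
\[
Cn^p(B_0+n)^{2p+2}\,2^n\exp(y_{B_0}+w_{B_0}-2n),
\]
which is less than $e^{-n}$ for large $n$, uniformly in $d$ and $T$. By Lemma \ref{lad}, $J-(1+\epsilon)\kappa(d)$ is bounded above uniformly in $d$. Thus $J+n'\leq(1+\epsilon)\kappa(d)+\epsilon n$ for large $n$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\epsilon=\eta/5$. Choose $\ell$ as in Proposition \ref{few}, and so large that $P(|X(t)-X([t]_\ell)|>\epsilon)\leq\epsilon$ for all $t$. We apply the Borel--Cantelli lemma to that proposition, and the Glivenko--Cantelli theorem at the finitely many points $[t]_\ell$. Almost surely, for all large $n$, all $t\in T_n$ and all $x$, we obtain, with $s=[t]_\ell$,
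\[
\widehat F_t(x+2\epsilon)\geq\widehat F_s(x+\epsilon)-\lambda-2\epsilon\geq F_s(x+\epsilon)-\lambda-3\epsilon\geq F_t(x)-\lambda-4\epsilon .
\]
In the same way, $\widehat F_t(x-2\epsilon)\leq F_t(x)+\lambda+4\epsilon$. The first inequality with $x=Q_t(\frac12+\lambda+\eta)$ gives $\widehat F_t(x+2\epsilon)>1/2$. The second with $x=Q_t(\frac12-\lambda-\eta)-\epsilon$ gives $\widehat F_t(x-2\epsilon)<1/2$. This proves the bounds for $\widehat m_t$. The last assertion follows because (\ref{ident}) implies that $Q_t(\frac12\pm\eta)\to m_t$ uniformly in $t$ as $\eta\to0$.
\end{proof}

\section{Breakdown of the empirical deepest point on finer grids}
\label{s4}
We shall now show that Theorem \ref{upper} cannot be improved. For $d=\nu^q$ with $\nu$ a positive integer, let $G_d=\{1/\nu,2/\nu,\ldots,1\}^q$ be the regular grid. Put $I_0=[1/2,1]^q$ and $t_0=(1,\ldots,1)$, and write $F=F_{t_0}$ and $Q=Q_{t_0}$.

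All our lower bounds come from the next proposition. In it, $A_{j,t}$ should be thought of as the event that $X$ has a spike of the $j$th generation at $t$.

\begin{proposition}\label{crit}
Let $X$ be continuous in probability at $t_0$, and let $F$ be continuous and strictly increasing on $\mathbb R$. Let $z_j$ increase to infinity. Suppose that, for all large $j$, there are events $A_{j,t}$, $t\in I_0$, with a common probability $\theta_j>0$, such that
\begin{enumerate}
\item[(i)] $A_{j,s}$ and $A_{j,t}$ are independent whenever $|s-t|>2e^{-z_j/q}$;
\item[(ii)] $\gamma_j:=\theta_j\exp(z_j-z_{j-1})\to\infty$;
\item[(iii)] $\sup_{t\in I_0}P(X(t)\leq x\mid A_{j,t})\to0$ for every $x\in\mathbb R$.
\end{enumerate}
If $N(d_n)/n\to\lambda\in[0,\infty]$ along a subsequence, then, along that subsequence,
\[
\liminf_n\ \max_{t\in G_{d_n}}\widehat m_t\geq Q(\tfrac12+\lambda)\qquad\text{almost surely}.
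\]
\end{proposition}

The proof examines the sample functions one at a time, and keeps a shrinking set of coordinates at which the selected functions are all large. A recursion of this kind, with infinite sets of coordinates, is used for Theorem 3 in \cite{BCK24}. Here we have to keep track of how fast a finite grid is used up.

\begin{proof}[Proof of Proposition \ref{crit}]
If $\lambda=0$, it is enough to note that $t_0\in G_{d_n}$ and $\widehat m_{t_0}\to Q(1/2)$. Otherwise, fix $0<\lambda'<\lambda$, $\eta>0$, and $x$ with $F(x)<1/2+\lambda'$. By the Borel--Cantelli lemma, it suffices to show that $P(\max_{G_d}\widehat m_t\leq x-\eta)$ is exponentially small in $n$, uniformly over $d$ with $N(d)\geq\lambda'n$.

\emph{Step 1: one sample function.} Let $d\geq e^{z_j}$, and let $U\subset G_d\cap I_0$ have at least $de^{-z_{j-1}}$ points. Let $V$ be the number of $t\in U$ for which $A_{j,t}$ occurs, so that $EV\geq\gamma_jde^{-z_j}$. At most $(4\nu e^{-z_j/q}+1)^q\leq5^qde^{-z_j}$ grid points lie within distance $2e^{-z_j/q}$ of a given point. So (i) gives $\operatorname{Var}V\leq5^qde^{-z_j}EV$, and
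\[
P(V<EV/2)\leq4\cdot5^q/\gamma_j .
\]
Let $V'$ be the number of $t\in U$ for which $A_{j,t}$ occurs and $X(t)\leq x$. By Markov's inequality, $P(V'>EV/4)\leq4\sup_tP(X(t)\leq x\mid A_{j,t})$. Outside these two events, $V-V'\geq EV/4$, and this is at least $de^{-z_j}$ once $\gamma_j\geq4$. Hence there are numbers $\xi_j\to0$, not depending on $d$ or $U$, such that
\begin{equation}\label{thin}
P\big(\#\{t\in U:X(t)>x\}<de^{-z_j}\big)\leq\xi_j .
\end{equation}

\emph{Step 2: the whole sample.} Choose $\epsilon\in(0,1)$ with
\begin{equation}\label{eps}
(1-\epsilon)\min\{1,\ 1-F(x)+\lambda'-\epsilon\}>\tfrac12 .
\end{equation}
Choose $j_0$ so large that $\xi_j\leq\epsilon F(x)$ for $j>j_0$, that $\delta=e^{-z_{j_0}/q}\leq1/2$, and that
\[
P(|X(t)-X(t_0)|>\eta)\leq\epsilon(1-F(x))\qquad\text{whenever }|t-t_0|\leq\delta.
\]
Call $X_i$ \emph{low} if $X_i(t_0)\leq x$, and \emph{high} otherwise. Condition on the set of indices of the low functions, and let $L$ be its size. The sample functions remain independent. The probability of an event concerning one of them increases by a factor of at most $1/F(x)$ if it is low, and at most $1/(1-F(x))$ if it is high.

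Start with $j=j_0$ and $U=\{t\in G_d:|t-t_0|\leq\delta\}$, which has at least $de^{-z_{j_0}}$ points. Examine in turn the first $L'=\min\{L,N(d)-1-j_0\}$ low functions, where $n$ is large enough to make $L'\geq0$. If the current function exceeds $x$ at $de^{-z_{j+1}}$ or more points of $U$, call it \emph{successful}, replace $U$ by the set of these points, and replace $j$ by $j+1$. Otherwise, leave $U$ and $j$ unchanged. At each trial, $j+1\leq N(d)-1$, so that $e^{z_{j+1}}\leq d$. By (\ref{thin}), each trial is therefore successful with conditional probability at least $1-\epsilon$, given the previous trials.

The final set $U$ is nonempty. Let $\tau$ be its first point in lexicographic order. All successful functions exceed $x$ at $\tau$. Since $\tau$ depends only on the low functions, the high functions exceed $x-\eta$ at $\tau$ independently, each with conditional probability at least $1-\epsilon$. Thus $\#\{i:X_i(\tau)>x-\eta\}$ is conditionally stochastically larger than a binomial variable with parameters $n-L+L'$ and $1-\epsilon$.

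By Hoeffding's inequality for $L$, outside an event of exponentially small probability,
\[
n-L+L'\geq n\min\{1,\ 1-F(x)+\lambda'-\epsilon\}.
\]
By (\ref{eps}) and a second application of that inequality, more than $n/2$ sample functions exceed $x-\eta$ at $\tau$, except with exponentially small probability. In that case, $\widehat m_\tau>x-\eta$.
\end{proof}

\subsection{An extremal process for every modulus}
\label{s41}
If $\kappa$ is bounded, Theorem \ref{upper} places no restriction on the grid. In every other case, one process shows that the theorem is sharp for all sequences of regular grids at once.

\begin{theorem}\label{lower}
Let $p>q$, and let $\omega$ be a modulus with $\int_0^1\omega(h)h^{-1-q/p}\,dh=\infty$. There is a stationary process $X$, with a continuous and positive marginal density, such that $\|X(s)-X(t)\|_p\leq\omega(|s-t|)$ for all $s,t$, and the following holds. Whenever $\kappa(d_n)/n\to\lambda\in[0,\infty]$, possibly along a subsequence, we have along that subsequence
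\[
\max_{t\in G_{d_n}}\widehat m_t\longrightarrow Q(\tfrac12+\lambda)\qquad\text{almost surely}.
\]
In particular, $\max_{t\in G_{d_n}}|\widehat m_t-m_t|\to0$, in probability or almost surely, if and only if $\kappa(d_n)=o(n)$.
\end{theorem}

For this process, $m_t$ does not depend on $t$, and the density condition of Fact \ref{known} holds. Nevertheless, the empirical deepest point becomes unbounded when $\lambda$ reaches $1/2$, the breakdown point of the median, although the sample is not contaminated. The construction uses spikes whose shape is adapted to $\omega$.

\begin{lemma}\label{bump}
For every $0<\delta\leq1$, there is a continuous function $\psi:\mathbb R^q\to[0,1]$ such that $\psi(u)=1$ for $|u|\leq\delta$, $\psi(u)=0$ for $|u|\geq2$, and
\[
\int_{\mathbb R^q}|\psi(u+h)-\psi(u)|^p\,du\leq\frac{C\omega(|h|)^p}{\Phi(\delta^{-q})}\qquad\text{for all }h\in\mathbb R^q.
\]
\end{lemma}

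\begin{proof}[Proof of Lemma \ref{bump}]
By concavity, $\omega(r)=\int\min\{r/s,1\}\,\mu(ds)$ for a finite measure $\mu$ on $(0,1]$. Let $\chi(u)=\min\{1,(2-|u|)_+\}$ and
\[
\psi_0(u)=\int(s\vee\delta)^{-a}\,\chi\Big(\frac{u}{s\vee\delta}\Big)\,\mu(ds).
\]
For $\rho\geq s$, a translation by $h$ changes the function $\rho^{-a}\chi(\cdot/\rho)$ by at most $C\min\{|h|/s,1\}$ in $L_p(\mathbb R^q)$. By Minkowski's inequality, it changes $\psi_0$ by at most $C\omega(|h|)$. Further,
\[
a\int_\delta^\infty\min\{r/s,1\}\,r^{-1-a}\,dr\leq\frac{(s\vee\delta)^{-a}}{1-a}.
\]
Integrating with respect to $\mu$, we get $\psi_0(u)\geq(1-a)\Phi(\delta^{-q})^{1/p}$ for $|u|\leq\delta$. Divide $\psi_0$ by this lower bound, and take the minimum with $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Use (\ref{ladder}) with $\sigma=1$. For $b\geq1$, let $v_b=\max\{y:g(y)\leq k(b)\}$. Then $g(v_b)=k(b)$, and $v_b\geq z_j$ whenever $b_j=b$. Let $\delta_b=e^{-v_b/q}$, and let $\psi_b$ be the function of Lemma \ref{bump} for $\delta=\delta_b$. Let $\Pi_1,\Pi_2,\ldots$ be independent homogeneous Poisson processes on $\mathbb R^q$, where $\Pi_b$ has intensity $c_1b^{-3p}\Phi(e^{v_b})$, and $c_1\in(0,1)$ will be chosen below. Let $Z$ be a standard normal variable independent of them. Define
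\[
Y_b(t)=b\max_{u\in\Pi_b}\psi_b(t-u),\qquad X(t)=Z+\sum_{b\geq1}Y_b(t).
\]
By Campbell's formula and Lemma \ref{bump},
\[
E|Y_b(s)-Y_b(t)|^p\leq b^pE\sum_{u\in\Pi_b}|\psi_b(s-u)-\psi_b(t-u)|^p\leq Cc_1b^{-2p}\omega(|s-t|)^p .
\]
Taking $|h|>4$ in that lemma, we obtain in the same way $EY_b(t)^p\leq Cc_1b^{-2p}\omega(1)^p$. So the series converges almost surely and in $L_p$ for each $t$. We set $X(t)=Z$ where it diverges. For small $c_1$, Minkowski's inequality gives $\|X(s)-X(t)\|_p\leq\omega(|s-t|)$. The process is stationary, and the summand $Z$ gives it a continuous and positive marginal density.

Let $A_{j,t}$ be the event that $\Pi_{b_j}$ has a point within distance $\delta_{b_j}$ of $t$. We check the conditions of Proposition \ref{crit}. Condition (i) holds because $\delta_{b_j}\leq e^{-z_j/q}$. On $A_{j,t}$, we have $X(t)\geq Z+b_j$ almost surely, and (iii) follows since $b_j\to\infty$. Finally, $\delta_b^q\Phi(e^{v_b})=e^{-k(b)}$ and $0\leq k_j\leq g(z_j)+1$. Hence, for some $c_2>0$,
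\[
\theta_j=1-\exp\big(-2^qc_1b_j^{-3p}e^{-k_j}\big)\geq c_2b_j^{-3p}e^{-g(z_j)}.
\]
By (\ref{step}), $z_j-z_{j-1}\geq g(z_j)+c_*\log b_j$. So $\gamma_j\geq c_2b_j^{p+4}\to\infty$, which is (ii).

Proposition \ref{crit} and Lemma \ref{lad} now show that the lower limit of $\max_{G_{d_n}}\widehat m_t$ is at least $Q(1/2+\lambda)$. This settles the case $\lambda\geq1/2$. For $\lambda<1/2$, the matching upper bound follows from Theorem \ref{upper} and the continuity of $Q$, where we take $d_n=1$ outside the subsequence. If $\kappa(d_n)=o(n)$, Theorem \ref{upper} gives strong consistency. Otherwise, $\kappa(d_n)/n\to\lambda>0$ along some subsequence, and consistency in probability fails because $Q(1/2+\lambda)>Q(1/2)$.
\end{proof}

The paths of this process cannot be continuous. For a process with continuous paths, the first paragraph of the proof of Proposition \ref{few} applies with uniform continuity in place of Lemma \ref{chain}, and so no growth condition is needed. On the other hand, the partial sums $Z+Y_1+\cdots+Y_B$ have continuous paths, satisfy (\ref{mod}), and converge to $X$ almost surely at each grid point. Letting $B$ grow fast enough with $n$, we see that $\kappa(d_n)=o(n)$ is still necessary for consistency to hold uniformly over these continuous processes.

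We can also say exactly what continuity in probability is worth when no modulus is specified.

\begin{corollary}\label{cor}
The convergence $\max_{t\in G_{d_n}}|\widehat m_t-m_t|\to0$ holds almost surely for every process that is continuous in probability and satisfies (\ref{ident}) if and only if $\log d_n=O(n)$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
Every such process satisfies (\ref{mod}) for some modulus, and $\kappa(d)=o(\log d)$. So sufficiency follows from Theorem \ref{upper}. Conversely, suppose that $\log d_{n_r}\geq rn_r$ for some $n_1<n_2<\cdots$. Consider the modulus
\[
\omega(h)=\sum_{r\geq1}e^{-r}\min\{hd_{n_r}^{1/q},1\}.
\]
By (\ref{omegag}), $g(\log d_{n_r})\leq pr$. So $\Phi$ is unbounded. Moreover, each iteration of $\Phi$ starting from $d_{n_r}$ lowers the logarithm by at most $pr$, and hence $\kappa(d_{n_r})\geq(rn_r-\log D_0)/(pr)$. Consistency therefore fails for the process of Theorem \ref{lower}.
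\end{proof}

\subsection{Fractional stable motions}
\label{s42}
We next show that the thresholds $\log\log d$ and $\log^*d$ occur in standard models. Let $q=1$, and let $M$ be a symmetric $\alpha$-stable random measure on $\mathbb R$ with Lebesgue control measure. Consider $X(t)=\int f_t(u)M(du)$ with one of the following kernels.
\begin{enumerate}
\item[(a)] \emph{Linear fractional stable motion}, with $0<\alpha<2$ and $0<H<\min\{1,1/\alpha\}$:
\[
f_t(u)=(t-u)_+^{H-1/\alpha}-(-u)_+^{H-1/\alpha},
\]
where $x_+^{H-1/\alpha}=0$ for $x\leq0$.
\item[(b)] \emph{Log-fractional stable motion}, with $1<\alpha<2$ and $H=1/\alpha$:
\[
f_t(u)=\log|u|-\log|t-u|.
\]
\end{enumerate}
Both processes are symmetric and $H$-self-similar, and they have stationary increments (see Chapter 7 of \cite{ST94}). In particular, their coordinatewise median is the zero function. Recall that $Q$ is the quantile function of $X(1)$.

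\begin{theorem}\label{stable}
Let $\lambda\in[0,\infty]$. Suppose that, possibly along a subsequence,
\[
\frac{\log\log d_n}{n\log\{1/(1-\alpha H)\}}\to\lambda\ \text{ in case (a)},\qquad\frac{\log^*d_n}{n}\to\lambda\ \text{ in case (b)}.
\]
Then, along that subsequence, $\max_{t\in G_{d_n}}|\widehat m_t|\to Q(1/2+\lambda)$ almost surely. In particular, the empirical coordinatewise median is uniformly consistent over $G_{d_n}$ if and only if $\log\log d_n=o(n)$ in case (a), and if and only if $\log^*d_n=o(n)$ in case (b).
\end{theorem}

Up to a scale factor, each increment of the log-fractional stable motion has the same distribution as the corresponding increment of the symmetric $\alpha$-stable L\'evy motion. For the latter, the empirical median satisfies a central limit theorem uniformly over the whole interval \cite{KZ11}. So the distributions of the increments do not determine the threshold of an individual process, and $\kappa$ describes the worst process with a given modulus.

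\begin{proof}[Proof of Theorem \ref{stable}]
The increment $X(t)-X(s)$ has the distribution of $|t-s|^HX(1)$, and $P(|X(1)|>x)=O(x^{-\alpha})$. Since $\alpha<2$, condition (\ref{mod}) holds with $p=2$ and $\omega(h)$ a constant multiple of $(h\wedge1)^{\alpha H/2}$. By the table in Section \ref{s2}, our assumption says that $\kappa(d_n)/n\to\lambda$. Also $Q_t=t^HQ$, and $X(1)$ has a positive density. So Theorem \ref{upper} and symmetry give $\limsup_n\max_{G_{d_n}}|\widehat m_t|\leq Q(1/2+\lambda)$.

For the lower bound, we use the Poisson representation of a stable integral. Let $\Pi$ be a Poisson process on $\mathbb R\times(\mathbb R\setminus\{0\})$ with intensity measure $\Lambda(du,dv)=c_\alpha|v|^{-1-\alpha}\,du\,dv$, for the appropriate constant $c_\alpha>0$. We may take $X(t)$ to be the almost sure limit, as $r\to\infty$, of the sum of $vf_t(u)$ over the points of $\Pi$ with $|u|<r$ and $|v|>1/r$. Adding a point $(u,v)$ to $\Pi$ then adds $vf_t(u)$ to $X(t)$.

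In case (a), fix $\rho>1/(1-\alpha H)$, and put $z_j=\rho^j$ and $L_j=\exp\{(1/\alpha-H)z_j\}$. In case (b), put $z_0=1$, $z_j=\exp(z_{j-1})$ and $L_j=z_j/2$. In both cases, for large $j$, we have $f_t(u)\geq L_j$ whenever $t\in[1/2,1]$ and $t-e^{-z_j}<u<t$. Let $A_{j,t}$ be the event that $\Pi$ has a point in
\[
S_{j,t}=(t-e^{-z_j},t)\times[j/L_j,\infty).
\]
Condition (i) of Proposition \ref{crit} is clear. The measure $s_j=\Lambda(S_{j,t})=(c_\alpha/\alpha)e^{-z_j}(L_j/j)^\alpha$ tends to $0$, so that $\theta_j/s_j\to1$. Consequently, $\gamma_j$ is asymptotic to a positive constant times
\[
j^{-\alpha}\exp\big\{\rho^{j-1}\big((1-\alpha H)\rho-1\big)\big\}\ \text{ in case (a)},\qquad j^{-\alpha}z_j^{\alpha-1}\ \text{ in case (b)}.
\]
Both expressions tend to infinity, which gives (ii).

The Mecke equation (Theorem 4.1 in \cite{LP17}) states that
\[
E\sum_{\zeta\in\Pi}\Psi(\zeta,\Pi)=\int E\Psi(\zeta,\Pi\cup\{\zeta\})\,\Lambda(d\zeta)
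\]
for nonnegative measurable $\Psi$. It yields
\[
P(A_{j,t},\,X(t)\leq x)\leq\int_{S_{j,t}}P\big(X(t)+vf_t(u)\leq x\big)\,\Lambda(du,dv)\leq s_jP(|X(1)|\geq j-x).
\]
This proves (iii).

In case (b), $N(d)=\log^*d+O(1)$, and Proposition \ref{crit} gives the required lower bound. In case (a), $N(d)=\log\log d/\log\rho+O(1)$, and we apply that proposition for a sequence of values of $\rho$ decreasing to $1/(1-\alpha H)$. The last assertion of the theorem follows by passing to subsequences, as in the proof of Theorem \ref{lower}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCK24}
M.~Blanchard, D.~Cohen, A.~Kontorovich, Correlated binomial process, 2024. arXiv:2402.07058.

\bibitem{CC14}
A.~Chakraborty, P.~Chaudhuri, The deepest point for distributions in infinite dimensional spaces, 2014. arXiv:1402.2786.

\bibitem{FM01}
R.~Fraiman, G.~Muniz, Trimmed means for functional data, Test 10 (2001) 419--440.

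\bibitem{HK77}
M.G.~Hahn, M.J.~Klass, Sample-continuity of square-integrable processes, Ann. Probab. 5 (1977) 361--370.

\bibitem{KMV88}
Y.~Kasahara, M.~Maejima, W.~Vervaat, Log-fractional stable processes, Stochastic Process. Appl. 30 (1988) 329--339.

\bibitem{KM07}
M.R.~Kosorok, S.~Ma, Marginal asymptotics for the ``large $p$, small $n$'' paradigm: with applications to microarray data, Ann. Statist. 35 (2007) 1456--1486. arXiv:math/0508219.

\bibitem{KZ11}
J.~Kuelbs, J.~Zinn, Empirical quantile CLTs for time dependent data, 2011. arXiv:1111.4591.

\bibitem{KZ13}
J.~Kuelbs, J.~Zinn, Empirical quantile CLTs for some self-similar processes, 2013. arXiv:1308.4194.

\bibitem{LP17}
G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, Cambridge, 2017.

\bibitem{LT91}
M.~Ledoux, M.~Talagrand, Probability in Banach Spaces, Springer-Verlag, Berlin, 1991.

\bibitem{LPR09}
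S.~L\'opez-Pintado, J.~Romo, On the concept of depth for functional data, J. Amer. Statist. Assoc. 104 (2009) 718--734.

\bibitem{LPR11}
S.~L\'opez-Pintado, J.~Romo, A half-region depth for functional data, Comput. Statist. Data Anal. 55 (2011) 1679--1695.

\bibitem{Maej83}
M.~Maejima, A self-similar process with nowhere bounded sample paths, Z. Wahrsch. Verw. Gebiete 65 (1983) 115--119.

\bibitem{ST94}
G.~Samorodnitsky, M.S.~Taqqu, Stable Non-Gaussian Random Processes, Chapman \& Hall, New York, 1994.

\bibitem{Swan07}
J.~Swanson, Weak convergence of the scaled median of independent Brownian motions, Probab. Theory Related Fields 138 (2007) 269--304.

\end{thebibliography}

\end{document}
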